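\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\com}{\mathrm{com}}
\newcommand{\est}{\mathrm{est}}

\title{The Load of Subgraph Enumeration\\ in One and Two Rounds of Map-Reduce}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much data a reducer must receive when $k$ reducers enumerate the instances of a fixed connected sample graph with $p\ge2$ nodes in an arbitrary data graph with $m\ge k^3$ edges, and no list of high-degree nodes is supplied in advance. For a single round the answer is $\Theta(m/k^{1/(p-1)})$. The upper bound uses randomized mappers that see one edge at a time, and its total computation cost is of the order of the worst-case number of instances. The lower bound allows arbitrary messages; it assumes that false instances are never reported and that node names come from a range of size at least $pm^2$. For data graphs of given maximum degree we determine the single-round load within a factor $O(\log k)$. We then show that two rounds suffice for load $O(m/k^{1/\rho})$, where $\rho$ is the fractional edge cover number of the sample graph. No constant number of rounds does better if a reducer must receive the edges of the instances it reports. Earlier algorithms that reach this exponent for all sample graphs use at least three rounds.
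\end{abstract}

\section{Introduction}

We study the problem of listing every instance of a small {\em sample graph} in a large {\em data graph}. Afrati, Fotakis and Ullman \cite{AFU} showed that one round of map-reduce can do so for any sample graph, with total work of the same order as a worst-case optimal serial algorithm. They call such algorithms {\em convertible}. Their analysis assumes random data, so that all reducers get about the same number of edges. We remove that assumption, find the best reducer size that one round can then guarantee, and show what a second round adds.

\subsection{Applications}

The applications in \cite{AFU} are to social and biological networks, which often have nodes of very high degree. Hashing nodes to buckets overloads the reducers responsible for such nodes \cite{SV}. The usual remedy is to give the mappers a list of these nodes. For a graph that has just been loaded, or produced by another job, computing the list takes a round of its own. In this paper all rounds are counted.

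\subsection{Measures of Complexity}

The sample graph $S$ is fixed. It has $p$ nodes, $s$ edges, $c$ connected components and no isolated nodes. An {\em instance} is a subgraph, not necessarily induced, that is isomorphic to $S$. The data graph $G$ is an {\em $(m,\Delta)$-graph}: it has at most $m$ edges and maximum degree at most $\Delta$, where $1\le\Delta\le m$. Thus $\Delta=m$ means that degrees are unrestricted. Nodes have names in $[N]=\{1,\dots,N\}$, and a name fills one word.

There are $k$ machines, $2\le k\le m$. Initially each holds at most $2\lceil m/k\rceil$ edges, placed by an adversary. In a round, each machine acts first as a mapper, which sends messages, and then as a reducer, which holds what it has received. A machine keeps data by sending it to itself. The machines know $S,k,m,\Delta,N$ and share random bits. They have no other prior knowledge of $G$. We use three measures.

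\begin{enumerate}
\item The {\em load} is the largest number of words a machine receives in a round.
\item The {\em communication cost} is the total number of words received.
\item The {\em computation cost} is the total running time of the machines.
\end{enumerate}

As in \cite{AFU}, a {\em mapping scheme} is a single-round algorithm of a restricted kind: each edge goes to a set of reducers determined by the names of its ends and the random bits. For mapping schemes we count load and communication in edges.

Hash functions are fully random and independent. Hashing and index lookups take constant time. ``With high probability'' means with probability at least $1-k^{-\gamma}$ over the random bits, for any fixed $\gamma$. Hidden constants depend only on $S$ and $\gamma$.

\subsection{Outline of the Paper and Contributions}

Let $\tau$ be the fractional matching number of $S$, so that $c\le\tau\le p/2$ and $\rho=p-\tau$ is the fractional edge cover number. Define
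\begin{align*}
\Lambda_2&=\max\Bigl\{\frac{m}{k^{1/\tau}},\ \Bigl(\frac{m^\tau\Delta^{p-2\tau}}{k}\Bigr)^{1/(p-\tau)}\Bigr\},\\
\Lambda_1&=\max\Bigl\{\Lambda_2,\ \Bigl(\frac{m^c\Delta^{p-2c}}{k}\Bigr)^{1/(p-c)}\Bigr\},\\
T&=\min\bigl\{m^c\Delta^{p-2c},\ m^\tau\Delta^{p-2\tau}\bigr\}.
\end{align*}
For $\Delta=m$ these are $\Lambda_2=m/k^{1/\rho}$, $\Lambda_1=m/k^{1/(p-c)}$ and $T=m^\rho$. Our main result is that $\Lambda_1$ governs one round and $\Lambda_2$ is attainable in two. All our algorithms report each instance exactly once, whatever the random bits.

Section~\ref{hyp-sect} introduces the idea with two simple mapping schemes. One of them lowers the communication cost for triangles from the $m\sqrt[3]{6k}$ of \cite{AFU} to $(1+o(1))m\sqrt[3]{k}$ in expectation. Section~\ref{count-sect} proves a counting lemma that is used throughout.

Section~\ref{scheme-sect} gives a mapping scheme whose load on every $(m,\Delta)$-graph is, with high probability, $O(\Lambda_1\log k+\log^2k)$, and $O(\Lambda_1+\log^2k)$ if $\Delta=m$ (Theorem~\ref{load-th}).

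Section~\ref{lower-sect} gives two lower bounds. Mapping schemes with small failure probability need load $\Omega(\Lambda_1)$ on {\em every} randomly named data graph that has $m$ edges, has maximum degree $\Delta$ and contains $S$ (Theorem~\ref{every-th}). Single-round algorithms with arbitrary messages need worst-case load $\Omega(\Lambda_1)-O(1)$, provided they never report a false instance, $S$ is itself an $(m,\Delta)$-graph, $k\ge s$ and $N\ge pm^2$ (Theorem~\ref{bits-th}).

Section~\ref{comp-sect} shows that the scheme of Section~\ref{scheme-sect} has computation cost $O(T+k\Lambda_1)$, where the second term accounts for the communication (Theorem~\ref{comp-th}). This extends the map-reduce forms of Theorems 7.2 and 7.3 of \cite{AFU} from random data to all data.

Section~\ref{two-sect} gives a two-round algorithm whose load is $O(\Lambda_2)$ with high probability, when $m\ge k^3$ and $S$ is not a star (Theorem~\ref{two-th}). For stars, $\Lambda_1=\Lambda_2$. When $\Delta\ge\sqrt m$, this load is optimal among constant-round algorithms in which a machine must receive the edges of the instances it reports (Theorem~\ref{multi-th}).

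\subsection{Related Work}

The schemes of \cite{AFU} are based on the Shares, or HyperCube, algorithm \cite{AU}. Lower bounds for mapping schemes were given in \cite{ADSU}. Beame, Koutris and Suciu \cite{BKS13,BKS14} proved that $m/k^{1/\tau}$ is the single-round load for data without skew, up to logarithmic factors. For arbitrary data and no statistics, the best earlier bounds we know are $O(m/k^{1/p})$, from equal shares \cite{BKS14}, and $O(m/k^{1/s})$, from treating the join as a Cartesian product (see \cite{KST}). Our exponent $1/(p-c)$ is better than both whenever $S$ has a cycle. For forests it equals $1/s$, and our lower bound shows that this exponent cannot be improved.

If the high-degree nodes are known beforehand, \cite{BKS14} gives single-round bounds in terms of their degrees. Koutris, Beame and Suciu \cite{KBS} showed that the worst-case load is then $m/k^{1/\psi}$ up to logarithmic factors, where $\psi$ is the edge quasi-packing number. Their lower bound already has the exponent $1/(p-1)$ for cliques and stars. Ours is stronger for many other graphs, including all cycles of length at least four, so their algorithm cannot do without its prior knowledge. Figure~\ref{exp-fig} compares the exponents.

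\begin{figure}[htb]
\begin{center}
\begin{tabular}{|l||c|c|c|c|}
\hline
Setting & Triangle & Square & Hexagon & $K_p$, $p\ge3$\\
\hline\hline
One round \cite{BKS14} & 3 & 4 & 6 & $p$\\ \hline
One round, this paper & 2 & 3 & 5 & $p-1$\\ \hline
One round, high-degree nodes known \cite{KBS} & 2 & 2 & 4 & $p-1$\\ \hline
Two rounds, this paper & $3/2$ & 2 & 3 & $p/2$\\ \hline
\end{tabular}
\end{center}
\caption{The value of $r$ in the load $m/k^{1/r}$ for unrestricted degree; smaller is better}
\label{exp-fig}
\end{figure}

For a constant number of rounds, \cite{KBS} proved the lower bound $\Omega(m/k^{1/\rho})$. They matched it, up to logarithmic factors, for $K_p$ in $p-1$ rounds and asked whether two rounds suffice. Ketsman and Suciu \cite{KS} reached this exponent for all joins of binary relations in seven rounds, and Tao \cite{Tao} did so in three; see \cite{KST} for the joint version and \cite{FFK} for recent work on higher arity. Section~\ref{two-sect} shows that two rounds suffice for every sample graph. It uses the configurations of \cite{KS,Tao}, and Lemma~\ref{cells-lemma} is a degree-sensitive relative of the isolated Cartesian product theorem \cite{Tao,KST}.

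The serial bound $T$ is not new. It comes from Alon \cite{Alon} for unrestricted degree, and from \cite{AFU,JRR,WT} under a degree bound. It is the order of the worst-case number of instances once $\Delta$ exceeds a constant.

\section{Triangles and Hyperplanes}
\label{hyp-sect}

Suppose a reducer colors the nodes at random with $q$ colors and takes the edges whose ends have the same color, as in the triangle sampling of Pagh and Tsourakakis \cite{PT}. It gets about a $1/q$ fraction of the edges at each node, however large the degree. A triangle is monochromatic with probability $1/q^2$, so we may hope that about $q^2$ coordinated colorings catch all triangles. The classical covering designs from affine geometry \cite{GKP} provide the coordination.

\subsection{A Tail Bound}

We bound loads by a standard moment argument; compare \cite{JOR}.

\begin{lemma}\label{tail-lemma}
Let the nodes of a graph have independent random labels, and let each edge be selected or not according to the labels of its ends. Let $Z$ be the number of selected edges and $\lambda$ a positive integer. Suppose that, conditioned on the labels of any set $Y$ of at most $2\lambda$ nodes, the expected number of selected edges not contained in $Y$ is at most $\mu$. Then for $\xi>0$,
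\[\Pr\bigl[Z\ge(1+\xi)(\mu+2\lambda^2)\bigr]\le(1+\xi)^{-\lambda}.\]
\end{lemma}

\begin{proof}
Let $I_e$ indicate that $e$ is selected. For $j<\lambda$ write $\E Z^{j+1}=\sum_{e_1,\dots,e_j}\E[I_{e_1}\cdots I_{e_j}Z]$. In each term, condition on the labels of the set $Y$ of ends of $e_1,\dots,e_j$. These labels determine the $j$ indicators, and $Y$ contains at most $2\lambda^2$ edges. Hence $\E Z^{j+1}\le(\mu+2\lambda^2)\E Z^j$. Now apply Markov's inequality to $Z^\lambda$.
\end{proof}

\subsection{Two Hyperplane Schemes}

Let $q$ be a prime and let $h$ hash nodes to $\mathbb F_q^p$.

\begin{enumerate}
\item The {\em direction scheme} has a reducer for each of the $(q^p-1)/(q-1)$ classes of parallel affine hyperplanes. It gets the edge $aa'$ if $h(a)$ and $h(a')$ lie in the same hyperplane of the class.
\item The {\em hyperplane scheme} has a reducer for each of the $q(q^p-1)/(q-1)$ affine hyperplanes. It gets $aa'$ if the hyperplane contains $h(a)$ and $h(a')$.
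\end{enumerate}

Any $p$ points of $\mathbb F_q^p$ lie in an affine hyperplane. For each instance, choose one such hyperplane by Gaussian elimination on the sorted list of its points. The reducer of that hyperplane, or of its class, has all the edges of the instance and is the one that reports it. In each scheme we take the largest prime $q$ that gives at most $k$ reducers.

\begin{theorem}\label{hyp-th}
As $k\to\infty$, the following hold with high probability on every $(m,\Delta)$-graph.
\begin{itemize}
\item[(a)] If $m/k^{1/(p-1)}=\omega(\log^2k)$, the direction scheme has load at most $(1+o(1))m/k^{1/(p-1)}$.
\item[(b)] If $m/k^{2/p}=\omega(\log^2k)$ and $\Delta=o\bigl(m/(k^{1/p}\log k)\bigr)$, the hyperplane scheme has load at most $(1+o(1))m/k^{2/p}$.
\end{itemize}
\end{theorem}

\begin{proof}
By the prime number theorem, $q\sim k^{1/(p-1)}$ in (a) and $q\sim k^{1/p}$ in (b). Fix a reducer. In (a) it gets an edge with probability $1/q$, even if the label of one end is given. So Lemma~\ref{tail-lemma} applies with $\mu=m/q$. In (b) it gets an edge with probability $1/q^2$, or at most $1/q$ if one label is given. So the lemma applies with $\mu=m/q^2+2\lambda\Delta/q$.

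Take $\lambda=\lceil(\gamma+1)\ln k/\ln(1+\xi)\rceil$. If $\xi\to0$ slowly enough, the hypotheses make the terms containing $\lambda$ of lower order. A union bound over the reducers finishes the proof.
\end{proof}

Section~\ref{every-subsect} shows that the leading constant 1 is optimal for mapping schemes, in (a) when $S$ is connected and in (b) when $\tau=p/2$.

\subsection{Comparison with Ordered Buckets}

The bucket-oriented scheme of \cite{AFU} uses $\binom{b+p-1}{p}$ reducers and sends each edge to $\binom{b+p-3}{p-2}$ of them. Its average load is asymptotic to $p(p-1)(p!)^{-2/p}\,m/k^{2/p}$. This exceeds the bound in (b) by a factor that is $\sqrt[3]6$ for triangles and tends to $e^2$ as $p$ grows.

\begin{example}
For triangles, \cite{AFU} obtains communication cost $10m$ with 220 reducers, an average of $m/22$ edges each. The hyperplane scheme with $q=5$ has 155 reducers. Each expects $m/25$ edges, and the expected communication cost is $6.2m$.
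\end{example}

\section{Sample Graphs and Fractional Matchings}
\label{count-sect}

We use the following standard facts \cite[Chapter 2]{SU}. The graph $S$ has a maximum fractional matching $w$ whose support $F$ is a node-disjoint union of single edges, with weight 1, and odd cycles, with weight $1/2$ on each edge. The node set $U$ of $F$ has size $2\tau$. There is also a fractional vertex cover $x$ with
\[x_v\in\{0,\tfrac12,1\},\qquad x_u+x_v\ge1\ \text{ for each edge }uv,\qquad\sum_vx_v=\tau.\]
By complementary slackness $x_v=0$ outside $U$. Hence every node outside $U$ has a neighbor in $U$. We fix $w$ and $x$ for the rest of the paper.

Suppose each node $v$ of $S$ is given a finite set $V_v$ with a measure. The weights $w$ sum to exactly 1 at each node of $U$. Finner's inequality \cite{Finner} therefore states that, for nonnegative functions $f_{uv}$ on $V_u\times V_v$,
\begin{equation}\label{finner-eq}
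\int\prod_{e\in F}f_e^{w_e}\le\prod_{e\in F}\Bigl(\int f_e\Bigr)^{w_e},
\end{equation}
where the integral on the left is over $\prod_{v\in U}V_v$.

Fix two orientations of $S$. The {\em matching orientation} has an arc from $U$ into each node outside $U$. The {\em forest orientation} directs a spanning tree of each component away from a root. The remaining edges are directed arbitrarily. The next lemma is a weighted form of the counting arguments of \cite{Alon,AFU,WT}.

\begin{lemma}\label{count-lemma}
For each edge $e=uv$ of $S$ let $W_e:V_u\times V_v\to[0,1]$ satisfy $\int W_e\le A$. Put $\Phi=\int\prod_eW_e$, integrated over $\prod_vV_v$. Call an orientation {\em $D$-bounded} if $\int_{V_v}W_{uv}(a,\cdot)\le D$ for each of its arcs $u\to v$ and each $a\in V_u$.
\begin{itemize}
\item[(a)] If all the measures are probability measures, then $\Phi\le A^\tau$.
\item[(b)] If the matching orientation is $D$-bounded, then $\Phi\le A^\tau D^{p-2\tau}$.
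\item[(c)] If the forest orientation is $D$-bounded, then $\Phi\le A^cD^{p-2c}$.
\end{itemize}
\end{lemma}

\begin{proof}
Dropping a factor $W_e$ cannot decrease $\Phi$. For (b), keep $F$ and one arc from $U$ into each other node. Integrating out the $p-2\tau$ nodes outside $U$ gives at most $D$ each. Since $W_e\le W_e^{w_e}$, what remains is at most $A^\tau$ by (\ref{finner-eq}). Part (a) is the case $D=1$. For (c), keep the spanning forest. Integrate out childless nodes one at a time until each tree is a single edge. This takes $p-2c$ steps and leaves $c$ disjoint edges.
\end{proof}

A {\em homomorphism} is a map from the nodes of $S$ to those of $G$ that takes edges to edges. With counting measures, $A=2m$ and $D=\Delta$, the lemma shows that there are $O(T)$ homomorphisms. Call a homomorphism {\em canonical} if it is injective and is lexicographically first among its compositions with automorphisms of $S$. This can be tested in constant time, and each instance is the image of exactly one canonical homomorphism.

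\section{A Mapping Scheme for Arbitrary Data Graphs}
\label{scheme-sect}

To spread the edges of a high-degree node we need many buckets per variable, possibly so many that there are more than $k$ lists of buckets. We therefore give each reducer a whole diagonal of such lists. The device recalls Cannon's layout for matrix multiplication \cite{Cannon}.

\subsection{Choice of Shares}

Put $\eps=\Lambda_1/m$ and $\delta=\min\{1,\Lambda_1/\Delta\}$. A reducer can afford an $\eps$ fraction of all edges and a $\delta$ fraction of the edges at one node. Since $1\le m/k\le\Lambda_1\le m$, we have $\eps\le\delta\le1$ and $1/\delta\le\Delta$. Also
\begin{equation}\label{budget-eq}
k\eps^\tau\delta^{p-2\tau}\ge1\qquad\text{and}\qquad k\eps^c\delta^{p-2c}\ge1.
\end{equation}
If $\delta=\Lambda_1/\Delta$, these inequalities come from the two terms of $\Lambda_1$ that contain $\Delta$. If $\delta=1$, they follow from $\Lambda_1\ge m/k^{1/\tau}$ and $c\le\tau$.

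Define positive integers $t$ and $y_v$ by
\begin{align*}
t&=1,&y_v&=\lfloor\delta^{-1}(\delta^2/\eps)^{x_v}\rfloor&&\text{if }\eps\le\delta^2,\\
t&=\lfloor\eps/\delta^2\rfloor,&y_v&=\lfloor\delta/\eps\rfloor&&\text{if }\eps>\delta^2.
\end{align*}
Let $b_v=ty_v$ and $K=t^{p-c}\prod_vy_v$. In the first case $K\le\eps^{-\tau}\delta^{-(p-2\tau)}$, and in the second $K\le\eps^{-c}\delta^{-(p-2c)}$. So $K\le k$ by (\ref{budget-eq}). Each rounding loses at most a factor 2, so for all edges $uv$ and nodes $v$ of $S$,
\begin{equation}\label{shares-eq}
ty_uy_v\ge\frac1{8\eps},\qquad b_v\ge\frac1{4\delta},\qquad b_v\le\frac1\delta\le\Delta\ \text{ if }x_v=0.
\end{equation}

\subsection{The Diagonal Scheme}

For each node $v$ of $S$, let $g_v$ hash names to $[y_v]$ and let $z_v$ hash names to $\mathbb Z_t$. Choose a root in each component of $S$. A {\em key} is a list of pairs $(i_v,j_v)\in[y_v]\times\mathbb Z_t$, one for each node $v$, with $j_v=0$ at the roots. There are $K$ keys, and each has its own reducer.

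List each edge of $S$ in one direction, and consider each edge of $G$ in both directions. For an edge $uv$ of $S$, the pair $(a,a')$ of adjacent nodes is tagged $uv$ and sent to all keys with
\[i_u=g_u(a),\qquad i_v=g_v(a'),\qquad j_u-j_v=z_u(a)-z_v(a').\]
When $t=1$ this is the Shares algorithm.

The {\em key of a homomorphism} $\phi$ has $i_v=g_v(\phi(v))$ and $j_v=z_v(\phi(v))-z_r(\phi(r))$, where $r$ is the root of the component of $v$. This key receives the image of every edge of $S$. Each reducer reports the canonical homomorphisms that have its key, so each instance is reported once.

\begin{theorem}\label{load-th}
On every $(m,\Delta)$-graph, the diagonal scheme has communication cost $O(k\Lambda_1)$ and, with high probability, load $O(\Lambda_1\log k+\log^2k)$. If $\Delta=m$, the load is $O(m/k^{1/(p-c)}+\log^2k)$ with high probability.
\end{theorem}

\begin{proof}
There are at most $2sm$ tagged pairs. One tagged $uv$ goes to $K/(ty_uy_v)\le8\eps k$ keys. This gives the communication cost.

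Fix a key and a tag $uv$. Form the bipartite graph on two copies of the nodes of $G$ whose edges are the at most $2m$ adjacent pairs. Label the left copy by $(g_u,z_u)$ and the right copy by $(g_v,z_v)$. By (\ref{shares-eq}), a pair reaches the key with probability at most $8\eps$, and with probability at most $4\delta$ if the label of one end is given. So Lemma~\ref{tail-lemma} applies with
\[\mu=16\eps m+8\lambda\delta\Delta\le(16+8\lambda)\Lambda_1.\]
Take $\xi=1$ and $\lambda=\Theta(\log k)$, and use a union bound over keys and tags.

If $\Delta=m$, then $\eps=\delta$ and every $y_v$ is 1. A pair now reaches the key with probability $1/t\le8\eps$ whether or not one label is given. So we may take $\mu=16\Lambda_1$.
\end{proof}

\begin{example}
For triangles, $\Lambda_1=\max\{m/k^{2/3},\sqrt{m\Delta/k}\}$. Up to $\Delta=m/k^{1/3}$ the scheme is the usual cube of side about $k^{1/3}$. At $\Delta=m$ it uses a cube of side about $\sqrt k$, and each reducer serves one diagonal line of that cube.
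\end{example}

\section{Lower Bounds for a Single Round}
\label{lower-sect}

Both proofs end in the same way. Set $A=L/m$ and $D=L/\Delta$ in Lemma~\ref{count-lemma}. Its three bounds become $(L/\Lambda)^r/k$, where $\Lambda$ runs through the three terms whose maximum is $\Lambda_1$, and $r$ is $\tau$, $p-\tau$ or $p-c$. Since $r\ge1$, for $0<\kappa\le1$ we get:
\begin{equation}\label{finish-eq}
\text{if each of the three bounds is at least $\kappa/k$, then $L\ge\kappa\Lambda_1$.}
\end{equation}

\subsection{Mapping Schemes on Any Given Data Graph}
\label{every-subsect}

In the next theorem the scheme may be designed for $G$. Only the names of the nodes are hidden from it.

\begin{theorem}\label{every-th}
Let $G$ have at most $N$ nodes, exactly $m$ edges, maximum degree exactly $\Delta$, and at least one instance of $S$. Name its nodes by a uniformly random injection $\pi$ into $[N]$. Suppose that, with probability at least $1-\zeta$, a mapping scheme with $k$ reducers has load at most $L$ and brings the edges of each instance to a common reducer. Then
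\[L\ge(1-6s\sqrt\zeta)\,\nu\,\Lambda_1,\qquad\text{where }\ \nu=\prod_{i=0}^{p-1}\Bigl(1-\frac iN\Bigr)\ge\frac{p!}{p^p}.\]
\end{theorem}

\begin{proof}
Assume $6s\sqrt\zeta<1$. Fix the random bits so that the scheme fails with probability at most $\zeta$ over $\pi$. Let $(\alpha,\alpha')$ be a random edge of $G$ in a random direction. Let $\omega$ be a fixed node of degree $\Delta$, and $\omega'$ a random neighbor of it. Both $P_1=(\pi(\alpha),\pi(\alpha'))$ and $P_2=(\pi(\omega),\pi(\omega'))$ are uniform over ordered pairs of distinct names.

Call $\{a,a'\}$ {\em bad} if the conditional probability of failure exceeds $\sqrt\zeta$ given one of the four events $P_j=(a,a')$ or $P_j=(a',a)$, $j=1,2$. By Markov's inequality, at most a $4\sqrt\zeta$ fraction of the pairs are bad. Let $H_i$ be the graph on $[N]$ formed by the pairs that are not bad and that the scheme would send to reducer $i$.

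When the scheme succeeds, reducer $i$ has at most $L$ edges of $G$. Therefore
\[(1-\sqrt\zeta)\Pr[P_1\in H_i]\le\Pr[P_1\in H_i\text{ and success}]\le L/m.\]
In the same way, for every name $a$,
\[(1-\sqrt\zeta)\Pr[P_2\in H_i\mid\pi(\omega)=a]\le\Pr[P_2\in H_i\text{ and success}\mid\pi(\omega)=a]\le L/\Delta.\]
Put $L'=L/(1-\sqrt\zeta)$. In Lemma~\ref{count-lemma}, let every $V_v$ be $[N]$ with the uniform probability measure, and let every $W_e$ be the adjacency function of $H_i$. The hypotheses hold for both orientations with $A=L'/m$ and $D=L'/\Delta$. The resulting integral $\Phi_i$ is the probability that a random map from $S$ to $[N]$ is a homomorphism into $H_i$.

A random map is injective with probability $\nu$, and is then distributed as the naming of a fixed instance in $G$. With probability at least $1-\zeta-4s\sqrt\zeta$ the scheme succeeds and no edge of this instance is bad, so the instance lies in some $H_i$. Hence some $\Phi_i$ is at least $(1-\zeta-4s\sqrt\zeta)\nu/k$. By (\ref{finish-eq}),
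\[L\ge(1-\sqrt\zeta)(1-\zeta-4s\sqrt\zeta)\nu\Lambda_1\ge(1-6s\sqrt\zeta)\nu\Lambda_1.\qedhere\]
\end{proof}

If $\zeta\to0$ and $m\to\infty$, the bound is $(1-o(1))\Lambda_1$. For $\tau=p/2$ it matches Theorem~\ref{hyp-th}(b). For connected $S$, take $G$ to be the disjoint union of $S$ and a star with $m-s$ edges. The bound then matches Theorem~\ref{hyp-th}(a).

\subsection{Arbitrary Messages}

Now a mapper may inspect all its edges and send any messages. Messages are self-delimiting bit strings. A reducer's output depends only on the random bits and the multiset of messages it receives, so a sender's identity, if needed, is part of the message.

We follow \cite{BKS13,BKS14} in tracking the edges that a reducer knows for certain. The hard input differs from theirs. In it, a leaf of one star may be the center of another, and the mappers holding the first star cannot tell which leaf that is.

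\begin{theorem}\label{bits-th}
Suppose $S$ is an $(m,\Delta)$-graph, $k\ge s$ and $N\ge2pm$. Put $M=\lfloor N/p\rfloor$ and $\sigma=\log_2(M/m)\ge1$. Consider a single-round algorithm that never reports a false instance. Suppose that on every $(m,\Delta)$-graph and every initial placement, with probability at least $1/2$, it reports all instances and no reducer receives more than $\ell$ bits. Then
\[\ell/\sigma+3=\Omega(\Lambda_1).\]
In particular, if $N\ge pm^2$, the load is $\Omega(\Lambda_1)-O(1)$ words.
\end{theorem}

\begin{proof}
Put $L=\ell/\sigma+3$, $d=\max\{1,\lfloor\Delta/s\rfloor\}$ and $r=\lfloor m/(sd)\rfloor$. Then $r\ge1$, $d\ge\Delta/(2s)$ and $m/(2s)\le rd\le m/s$. Choose disjoint sets $V_v$ of $M$ names, one for each node of $S$, and give them the uniform probability measure. Fix either orientation of Section~\ref{count-sect}.

{\em The inputs.} For an arc $e=u\to v$, let $\mathcal R_e$ be the family of all unions of $r$ node-disjoint stars, each with its center in $V_u$ and $d$ leaves in $V_v$. Any choice of one $R_e\in\mathcal R_e$ for each $e$ gives a graph with at most $m$ edges. Its degrees are at most $d$ times the maximum degree of $S$, hence at most $\Delta$. Assign a separate group of $\lfloor k/s\rfloor\ge k/(2s)$ mappers to each $e$, and spread $R_e$ evenly over this group by a fixed rule.

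Draw $\phi$ uniformly from $\prod_vV_v$. Then draw the $R_e$ independently, each uniform among the members of $\mathcal R_e$ that contain $\phi(e)$. Fix the random bits so that the algorithm succeeds with probability at least $1/2$ on this distribution.

{\em What a reducer knows.} Fix a reducer. The concatenation of the messages it gets from group $e$ is a function of $R_e$. If this string has at most $\ell$ bits, let $Q_e$ be the intersection of all members of $\mathcal R_e$ that produce the same string. Otherwise let $Q_e$ be empty. In both cases $Q_e\subseteq R_e$.

If the reducer receives at most $\ell$ bits and reports $\phi(S)$, then $\phi(e)\in Q_e$ for every $e$. Otherwise we could replace $R_e$ by a member that omits $\phi(e)$ and produces the same string, and the report would be false. For uniform $R_e\in\mathcal R_e$ define
\[W_e(a,a')=\Pr[(a,a')\in Q_e\mid(a,a')\in R_e].\]
The $R_e$ are independent given $\phi$. So the reducer stays within $\ell$ bits and reports $\phi(S)$ with probability at most $\Phi=\int\prod_eW_e$. Hence $\Phi\ge1/(2k)$ for some reducer.

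{\em Bounding $W_e$.} The leaves of a uniform $R_e$ form a uniform $rd$-subset of $V_v$. Thus $j$ given edges with distinct leaves all lie in $R_e$ with probability at most $(rd/M)^j\le2^{-\sigma j}$. There are fewer than $2^{\ell+1}$ strings of at most $\ell$ bits. Each determines a single set $Q_e$, whose edges have distinct leaves. It follows that $\Pr[|Q_e|\ge j]\le2^{\ell+1-\sigma j}$ for $j\ge1$, and so
\[\E|Q_e|\le\lceil(\ell+1)/\sigma\rceil+1\le L.\]
The leaves remain uniform if we condition on a given $a\in V_u$ being a center, so the same bound holds under that condition.

A given pair $(a,a')$ lies in $R_e$ with probability $rd/M^2$, and with probability $d/M$ given that $a$ is a center. Therefore
\[\int W_e=\frac{\E|Q_e|}{rd}\le\frac{2sL}m,\qquad
\int W_e(a,\cdot)\le\frac{\E[\,|Q_e|\mid a\text{ is a center}]}{d}\le\frac{2sL}\Delta.\]
Apply Lemma~\ref{count-lemma}, carrying out the argument once for each orientation. All three of its bounds, with $A=2sL/m$ and $D=2sL/\Delta$, are at least $1/(2k)$. By (\ref{finish-eq}), $2sL\ge\Lambda_1/2$. Finally, $N\ge pm^2$ gives $\sigma\ge\frac12\log_2M=\Omega(\log N)$.
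\end{proof}

\section{Computation Cost at the Reducers}
\label{comp-sect}

We return to the diagonal scheme. We use the theorem of Ngo, Porat, R\'e and Rudra \cite{NPRR}: if $w$ is a fractional edge cover of a fixed join of relations $R_e$, the join can be computed in time $O(\sum_e|R_e|+\prod_e|R_e|^{w_e})$.

The two terms of $T$ have ratio $(m/\Delta^2)^{\tau-c}$. So $T=m^\tau\Delta^{p-2\tau}$ if $\Delta\ge\sqrt m$, and $T=m^c\Delta^{p-2c}$ otherwise.

\subsection{Connected Sample Graphs}

\begin{lemma}\label{comp-lemma}
Let $S$ be connected. Build the diagonal scheme from any $\eps,\delta$ with $1/m\le\eps\le\delta\le1$ and $1/\delta\le\Delta$. Then its $K$ reducers can list the homomorphisms having their keys in total time $O(T+\eps mK)$.
\end{lemma}

\begin{proof}
The bounds (\ref{shares-eq}) hold for all such $\eps,\delta$. A {\em cell} chooses, for each node $v$, one of the $b_v$ values of $(g_v,z_v)$. In a cell, let $R_{uv}$ be the set of adjacent pairs that hash to the values chosen for $u$ and $v$.

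The key $(i_v,j_v)_v$ is responsible for the $t$ cells $(i_v,j_v+z)_v$, $z\in\mathbb Z_t$. The homomorphisms with this key are those that hash to these cells. The key receives all the relations of these cells, and each tagged pair it receives belongs to exactly one of them. So the reducers can split their input by cell and index it in total time $O(\eps mK)$. Cells with no input are never visited.

{\em Case $\Delta\ge\sqrt m$.} In each cell, join the relations of the edges of $F$ by the algorithm of \cite{NPRR}. Regard $|R_{uv}|$ as a function of the values chosen for $u$ and $v$; its sum is at most $2m$. By (\ref{finner-eq}) with counting measures, and by (\ref{shares-eq}),
\[\sum_{\text{cells}}\ \prod_{e\in F}|R_e|^{w_e}\le(2m)^\tau\prod_{v\notin U}b_v\le(2m)^\tau\Delta^{p-2\tau}.\]
Extend the results to the nodes outside $U$, one node at a time, each along one edge from $U$. After $j$ extensions there are at most $(2m)^\tau\Delta^j$ different partial maps, and each occurs in at most $\Delta^{p-2\tau-j}$ cells. Finally check the unused edges of $S$ by lookups. Apart from reading the input, the time is $O(T)$.

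{\em Case $\Delta<\sqrt m$.} We order the nodes of $S$ as $v_1,\dots,v_p$ so that each node after the first has an earlier neighbor, and
\begin{equation}\label{order-eq}
x_{v_1}+\dots+x_{v_j}\ge j/2\quad\text{whenever some node after $v_j$ has positive $x$.}
\end{equation}
If no node has $x_v=1$, then all have $x_v=1/2$ and any connected order will do. Otherwise start at a node with $x_v=1$. While nodes with positive $x$ remain, append a shortest path from the chosen nodes to the set of those remaining. All neighbors of a node with value 0 have value 1. So each step appends either one node of positive value, or a node of value 0 followed by one of value 1. The sum in (\ref{order-eq}) is thus at least $(j+1)/2$ after each step, and at least $j/2$ in the middle of a step. Append the remaining nodes last.

In each cell start from $R_{v_1v_2}$, extend to $v_3,v_4,\dots$ along one edge each, and then check the unused edges. Over all cells, the number of partial maps on $v_1,\dots,v_j$ is at most
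\[C_j=2m\Delta^{j-2}\prod_{i>j}b_{v_i},\qquad 2\le j\le p.\]
If all nodes after $v_j$ have value 0, then $C_j\le2T$ by (\ref{shares-eq}).

Otherwise $j<p$. Put $B=\max\{1,\delta^2/\eps\}$. In both cases of the definition of the shares, $b_v=\Theta(B^{x_v}/\delta)$ and $t=\Theta(\eps B/\delta^2)$. Since $K=t^{-1}\prod_vb_v$, we get $\eps K=\Theta(B^{\tau-1}\delta^{-(p-2)})$. Let $\beta=(j-2)/(p-2)$, so that $p-j=(1-\beta)(p-2)$. By (\ref{order-eq}) and $\tau\le p/2$,
\[\sum_{i>j}x_{v_i}\le\tau-1-\beta\,\frac{p-2}2\le(1-\beta)(\tau-1).\]
Hence
\[C_j=O\Bigl((m\Delta^{p-2})^\beta\bigl(mB^{\tau-1}\delta^{-(p-2)}\bigr)^{1-\beta}\Bigr)=O(T+\eps mK).\qedhere\]
\end{proof}

\subsection{General Sample Graphs}

\begin{theorem}\label{comp-th}
On every $(m,\Delta)$-graph, and for every choice of the hash functions, the diagonal scheme has computation cost $O(T+k\Lambda_1)$. If $\Delta=m$, the cost is $O(m^\rho)$.
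\end{theorem}

\begin{proof}
The mappers take time $O(k\Lambda_1)$. Let $T_i$ and $K_i$ be the values of $T$ and $K$ for the $i$th component of $S$, with the same $\eps$ and $\delta$. The restrictions of $w$ and $x$ to a component are optimal for it. We have $T=\prod_iT_i$ and $K=\prod_iK_i$.

Each reducer lists the homomorphisms of each component by Lemma~\ref{comp-lemma}. A key of component $i$ occurs in $K/K_i$ keys of $S$, so this component costs $O(T_iK/K_i+\eps mK)$ in all. The second term is $O(k\Lambda_1)$. The first is $O(T)$: if $c=1$ then $K=K_i$, and if $c\ge2$ then $K/K_i\le k\le m\le T/T_i$.

Each reducer then runs through the Cartesian product of its lists and reports the canonical homomorphisms. Every homomorphism of $S$ is met at exactly one reducer, so this step costs $O(T)$.

Let $\Delta=m$. If $\rho\ge2$, then $k\Lambda_1\le m^2\le T$. Otherwise $S$ is an edge, with $k\Lambda_1=m$, or a triangle, with $k\Lambda_1=m\sqrt k\le m^{3/2}$.
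\end{proof}

With $\eps=\delta=1$ there is one reducer, and the same proof gives a serial algorithm with running time $O(T)$. The theorem says that this algorithm is convertible on all inputs whenever $k\Lambda_1=O(T)$.

\section{Enumeration in Two Rounds}
\label{two-sect}

The algorithms of \cite{Tao,KST} identify the high-degree nodes, perform semijoins, measure the results, allocate machines, and then join. To fit all this in two rounds we use local degrees to route the first round. We replace the measurements by a sample that is broadcast in that same round, and we merge the semijoins into the final round.

Throughout Sections~\ref{first-subsect}--\ref{second-subsect}, $m\ge k^3$ and $S$ is not a star (a single edge counts as a star). Then $\tau\ge3/2$. Put $L=\Lambda_2$, $\eps=L/m$ and $\delta=\min\{1,L/\Delta\}$. By the definition of $\Lambda_2$,
\begin{equation}\label{two-eq}
k\eps^\tau\delta^{p-2\tau}=1,\qquad 1/\eps\le k^{2/3},\qquad L\ge k^{7/3}.
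\end{equation}
Also put
\[\theta=L/k^{1/6},\qquad\delta'=\max\{\delta,\sqrt\eps\},\qquad b_v=\bigl\lfloor(\delta'^2/\eps)^{x_v}/\delta'\bigr\rfloor.\]
Then $1/(2\delta')\le b_v\le1/\eps$, and $b_ub_v\ge1/(4\eps)$ for each edge $uv$.

We use two Chernoff bounds. A sum of independent variables in $[0,M]$ with mean $\mu$ exceeds $2\mu+M\lambda$ with probability at most $e^{-\lambda}$. A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

\subsection{The First Round}
\label{first-subsect}

A hash function assigns each node an {\em owner} among the $k$ machines. Every machine keeps its edges and does the following for each node $a$ that occurs in them.

\begin{enumerate}
\item If it holds at least $\theta/k$ edges at $a$, it {\em announces} $a$ by broadcasting the name $a$ and the number of these edges.
\item Otherwise it sends these edges to the owner of $a$. If the owner is machine 1, it also broadcasts them.
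\end{enumerate}

There are at most $2mk/\theta\le2k^{11/6}$ announcements. Each node contributes fewer than $\theta$ edges to its owner. So with high probability the load is $O(k^{11/6}+m/k+\theta\log k)=O(L)$.

All machines now know the sum $\hat d(a)$ of the numbers announced for $a$, and $\hat d(a)\le\deg(a)<\hat d(a)+\theta$. We classify the nodes in three ways.

\begin{itemize}
\item A node is {\em quiet} if no machine announced it. Its owner has all its edges.
\item A node is {\em large} if $\hat d(a)\ge\theta$. There are at most $2m/\theta\le2k^{5/6}$ large nodes, and they have $\deg(a)\le2\hat d(a)$. Every other node has degree below $2\theta$.
\item A node is {\em heavy} if $\hat d(a)>L/\delta'$, and {\em light} otherwise. If $\delta'=\delta$ there are no heavy nodes, since $L/\delta\ge\Delta$. Otherwise there are at most $2/\sqrt\eps\le2k^{1/3}$.
\end{itemize}

For a nonempty set $P$ of at most $p$ heavy nodes, let $\com(P)$ be the number of quiet nodes adjacent to all of $P$. Let $\est(P)$ be $k$ times the number of those that machine 1 owns. Every machine can compute $\est(P)$ from the broadcast edges.

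The variable $\est(P)/k$ is binomial with mean $\com(P)/k$, and there are $k^{O(1)}$ sets $P$. By the Chernoff bounds, with high probability $\est(P)\le2\,\com(P)+O(k\log k)$ and $\com(P)\le2\,\est(P)+O(k\log k)$ for all $P$. In that event,
\begin{equation}\label{est-eq}
\est(P)+L=\Theta(\com(P)+L)\quad\text{for all }P.
\end{equation}

\subsection{Buckets and Configurations}

For each node $v$ of $S$ we define a map $g_v$ from the light nodes to $[b_v]$. The large light nodes are taken in order of name, and each goes to the first bucket whose current sum of $\hat d$ is least. The other light nodes are hashed. Every machine can evaluate $g_v$.

\begin{lemma}\label{bucket-lemma}
With high probability, for each edge $uv$ of $S$ and all $i,i'$, there are $O(L)$ pairs $(a,a')$ of adjacent light nodes with $g_u(a)=i$ and $g_v(a')=i'$.
\end{lemma}

\begin{proof}
At most $4k^{5/3}\le4L$ pairs have two large ends. The greedy rule leaves a sum of $\hat d$ of at most $2m/b_u+L/\delta'$ on the large nodes of a bucket of $g_u$. So the expected number of the pairs in question with only $a$ large is at most $2(2m/b_u+L/\delta')/b_v\le20L$, and likewise with only $a'$ large. The expected number with no large end is at most $2m/(b_ub_v)\le8L$.

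Apply Lemma~\ref{tail-lemma} to the bipartite graph on two copies of the light nodes, labeled by $g_u$ and $g_v$. Take $\xi=1$ and $\lambda=\Theta(\log k)$. The labels of large nodes are constants. Fixing $2\lambda$ labels therefore raises the expectation by at most $4\lambda\theta=O(L)$. A union bound over the at most $sk^2$ choices of $uv,i,i'$ completes the proof.
\end{proof}

A {\em configuration} is a set $X$ of nodes of $S$, possibly empty, together with a map $\eta$ from $X$ to the heavy nodes. Write $\Gamma(v)$ for the set of neighbors of $v$ in $S$. Let $I$ be the set of nodes $v\notin X$ with $\Gamma(v)\subseteq X$, and let $J$ be the set of other nodes outside $X$. For $v\in I$ put
\[q_v=1+\bigl\lfloor\est(\eta(\Gamma(v)))/L\bigr\rfloor.\]
A {\em task} consists of a configuration, a coordinate $i_v\in[b_v]$ for each $v\in J$, and a coordinate $i_v\in[q_v]$ for each $v\in I$.

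\begin{lemma}\label{cells-lemma}
If (\ref{est-eq}) holds, there are $O(k)$ tasks.
\end{lemma}

\begin{proof}
If $\delta'=\delta$, the only configuration is the empty one. It has $\prod_vb_v\le\eps^{-\tau}\delta^{-(p-2\tau)}=k$ tasks.

Otherwise $\delta<\sqrt\eps$ and every $b_v\le\eps^{-1/2}$. By (\ref{est-eq}), $q_v=O\bigl(1+\com(\eta(\Gamma(v)))/L\bigr)$. After expanding the product of these bounds, it suffices to show for each $X$ and each $I'\subseteq I$ that
\begin{equation}\label{tasks-eq}
\eps^{-|J|/2}\sum_\eta\prod_{v\in I'}\frac{\com(\eta(\Gamma(v)))}L=O(k).
\end{equation}
We apply Lemma~\ref{count-lemma} with the following spaces.
\begin{itemize}
\item For $v\in X$, $V_v$ is the set of heavy nodes, each with mass 1.
\item For $v\in I'$, $V_v$ is the set of quiet nodes, each with mass $1/L$.
\item For every other $v$, $V_v$ is a single point with mass $\eps^{-1/2}\ge1$.
\end{itemize}
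Every edge of $S$ that meets $I'$ has its other end in $X$. On these edges let $W_e$ be adjacency in $G$, and on all others let $W_e=1$. Then $\Phi$ is at least the left side of (\ref{tasks-eq}).

Each $V_v$ with $v\notin I'$ has total mass at most $2/\sqrt\eps$. So $\int W_e\le m/L=1/\eps$ if $e$ meets $I'$, and $\int W_e\le4/\eps$ otherwise. Integrating $W_e$ over one end gives at most $\Delta/L\le1/\delta$ if that end is in $I'$, and at most $2/\sqrt\eps\le2/\delta$ otherwise. By Lemma~\ref{count-lemma}(b) and (\ref{two-eq}),
\[\Phi\le(4/\eps)^\tau(2/\delta)^{p-2\tau}=2^pk.\qedhere\]
\end{proof}

\subsection{The Second Round}
\label{second-subsect}

All machines compute the same list of tasks and deal it out to the machines in rotation. For each integer $q$, let $f_q$ be a new hash function into $[q]$. The following edges are sent.

\begin{enumerate}
\item Each edge between a heavy node and an announced node is broadcast by its original holder.
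\item For each edge $uv$ of $S$ inside $J$, a task gets the pairs $(a,a')$ of adjacent light nodes with $g_u(a)=i_u$ and $g_v(a')=i_v$ from their original holders. If an end of such a pair is quiet, its owner also knows the pair. The owner sends the task the at most $p$ edges between that end and $\eta(X)$.
\item For each $v\in I$, consider the quiet nodes $a$ that are adjacent to all of $\eta(\Gamma(v))$ and have $f_{q_v}(a)=i_v$. The owner of each such $a$ sends the task the edges between $a$ and $\eta(\Gamma(v))$.
\end{enumerate}

The {\em task of a homomorphism} $\phi$ is defined as follows. The set $X$ consists of the nodes with heavy images, and $\eta=\phi|_X$. The coordinates are $i_v=g_v(\phi(v))$ on $J$ and $i_v=f_{q_v}(\phi(v))$ on $I$. Each machine runs the serial algorithm of Section~\ref{comp-sect} on the edges it has received. It reports the canonical homomorphisms whose tasks were dealt to it.

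\begin{theorem}\label{two-th}
Suppose $m\ge k^3$ and $S$ is not a star. On every $(m,\Delta)$-graph, the two-round algorithm reports each instance exactly once. With high probability its load is $O(\Lambda_2)$ and each machine runs for time $O(m^\tau\Delta^{p-2\tau}/k)$.
\end{theorem}

\begin{proof}
{\em Correctness.} It suffices to show that the machine with the task of $\phi$ gets the image of each edge $uv$ of $S$. If neither end is in $X$, both are in $J$ and rule 2 applies. So let $u\in X$. If $\phi(v)$ is announced, which includes the case $v\in X$, rule 1 applies. If $\phi(v)$ is quiet and $v\in I$, rule 3 applies. If $\phi(v)$ is quiet and $v\in J$, then $v$ has a neighbor $v'\in J$. Rule 2 for the edge $vv'$ makes the owner of $\phi(v)$ send the required edge.

{\em Load.} The first round was treated above. Rule 1 sends each machine at most $2k^{1/3}\cdot2k^{11/6}\le4L$ edges. Rule 2 sends each task $O(L)$ edges, by Lemma~\ref{bucket-lemma}. Fix owners for which (\ref{est-eq}) holds. For a given task and $v$, the number of nodes in rule 3 is binomial with mean $\com(\eta(\Gamma(v)))/q_v=O(L)$. With high probability it is $O(L)$ for all tasks. By Lemma~\ref{cells-lemma}, each machine has $O(1)$ tasks.

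{\em Time.} A machine ends with $O(L)$ edges, so its graph has maximum degree $O(\min\{L,\Delta\})=O(\delta\Delta)$. The serial algorithm takes time $O(L^\tau(\delta\Delta)^{p-2\tau})$, which is $O(m^\tau\Delta^{p-2\tau}/k)$ by (\ref{two-eq}). Computing the buckets, the estimates and the messages takes constant time for each combination of one of the $O(L)$ items a machine holds with one of $O(k)$ buckets, tasks or destinations. This adds $O(kL)$, which is $O(L^\tau)$ because $L\ge k^2$ and $\tau\ge3/2$.
\end{proof}

\subsection{Further Rounds}

For $\Delta=m$ the following bound is known \cite{KBS,KST}. The same counting argument extends to $\Delta\ge\sqrt m$.

\begin{theorem}\label{multi-th}
Let $\Delta\ge\sqrt m$ and $m\ge4s^2$. Suppose edges are sent whole, and a machine may report an instance only after receiving all its edges. There is an $(m,\Delta)$-graph on which reporting all instances forces some machine to receive $\Omega(\Lambda_2)$ edges, summed over all rounds.
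\end{theorem}

\begin{proof}
Let $a_v=\Delta(m/\Delta^2)^{x_v}$. Since $m/\Delta^2\le1$, we have $a_v\le\Delta\le m$, and $a_ua_v\le m$ for each edge $uv$. Replace each node $v$ of $S$ by $\lceil a_v/(4s)\rceil$ nodes, and each edge by a complete bipartite graph. Each of these bipartite graphs has at most $m/(16s^2)+m/(2s)+1\le m/s$ edges, and all degrees are at most $\Delta/4+s\le\Delta$. There are $\Omega(\prod_va_v)=\Omega(m^\tau\Delta^{p-2\tau})$ instances.

By Lemma~\ref{count-lemma}(b), any $L$ of the edges contain $O(L^\tau\min\{L,\Delta\}^{p-2\tau})$ instances. If no machine receives more than $L$ edges, then $k(L/m)^\tau\min\{1,L/\Delta\}^{p-2\tau}=\Omega(1)$. This means $L=\Omega(\Lambda_2)$.
\end{proof}

\section{Conclusions and Open Problems}

Take unrestricted degree and $m\ge k^3$. Under the assumptions of Theorems~\ref{bits-th} and~\ref{multi-th}, the optimal load is $\Theta(m/k^{1/(p-c)})$ in one round, and $\Theta(m/k^{1/\rho})$ in two or any larger constant number of rounds. The exponents agree exactly when $\tau=c$, that is, when every component of $S$ is a star. For every other sample graph, two rounds are necessary and sufficient for the best constant-round load. Both loads are attained with computation cost $O(m^\rho)$. We leave the following questions open.

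\begin{itemize}
\item For general $\Delta$, the single-round bounds differ by a logarithmic factor. What is the exact dependence on $\log k$?
\item Theorem~\ref{bits-th} forbids false reports. Does it remain true if they are allowed with constant probability?
\item For $\Delta<\sqrt m$ we have not shown that $\Lambda_2$ is a lower bound for several rounds. What is the optimal load in this range?
\item What is the single-round load, without statistics, for joins of relations of arity greater than two?
\end{itemize}

\end{document}
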